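\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\def\nid{\noindent}
\def\E{{\rm E}}
\def\tr{{\rm tr}}
\def\End{{\rm End}}
\def\HS{{\rm HS}}
\def\eps{\epsilon}
\def\lam{\lambda}
\def\Gam{\Gamma}
\def\R{\mathbb{R}}
\def\done{\hfill$\square$\vskip6pt}
\def\sect#1{\vskip12pt\nid{\bf #1}\par\nobreak\vskip2pt\nid\ignorespaces}

\begin{document}

\title{When is a Typical Orbit of a Finite Group Spherically Uniform?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\nid When does the orbit of a Gaussian random vector under a finite group $G$ of $q\times q$ orthogonal matrices give every spherical cap nearly its correct mass? We answer this question, as $q\to\infty$, for all finite groups. Let the irreducible constituents $\pi$ of $\R^q$ have dimensions $d_\pi$ and multiplicities $m_\pi$. The cap discrepancy tends to 0 in probability if and only if $\max m_\pi/d_\pi\to0$, $\sum e^{-\eps d_\pi}\to0$ for every $\eps>0$, and none of the groups $\pi(G)$ has a nilpotent subgroup of class at most two and bounded index. If the last condition fails, then no orbit at all approaches uniformity. As an application, for every large nonabelian finite simple group $G$, the space $L^1(G)$ has an almost Euclidean subspace of proportional dimension that is invariant under left translations.
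\end{abstract}

\sect{1. Are orbits spherically uniform?}
Vectors are columns, $|x|$ is the Euclidean norm, and a prime denotes transposition. Let $G$ be a finite subgroup of $O(q)$ and let $g$ be uniformly distributed on $G$. For nonzero $x\in\R^q$, the {\it normalized spherical cap discrepancy} of the orbit $Gx$ is
\[
D(Gx):=\sup_{|w|=1,\ t\in\R}\big|\Pr[w'gx>t]-\Pr[w'U>t]\big|,
\]
where $U$ is uniform on the sphere of radius $|x|$. We consider sequences of groups with $q\to\infty$ and suppress the index of the sequence. A sequence of orbits is {\it asymptotically uniform (AU)} if $D(Gx)\to0$. We say that {\it typical orbits are AU} if $D(Gv)\to0$ in probability for $v\sim N(0,I_q)$.

Perlman [P1], [P2] studied this discrepancy for the symmetric group acting on the zero-sum hyperplane. He showed that the permutations of an evenly spaced vector are not AU, and tentatively conjectured that no orbits of this group are. He then asked ([P1], Question 6) how close to uniformity the orbits of other finite groups can come. We examine the following form of his problem.
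\vskip4pt

\nid{\it Question 1: For which sequences of finite groups $G\subset O(q)$ are typical orbits AU? For which sequences of irreducible groups do any AU orbits exist?}
\vskip4pt

Let $\pi$ range over the isomorphism types of real irreducible representations that occur in $\R^q$, with dimensions $d_\pi$ and multiplicities $m_\pi$. Let $\nu_\pi$ be the least index in $\pi(G)$ of a nilpotent subgroup of class at most two, that is, of a subgroup whose commutators all lie in its center.
\vskip4pt

\nid{\bf Theorem 1.1.} For any sequence of finite groups $G\subset O(q)$ with $q\to\infty$, typical orbits are AU if and only if
\begin{itemize}
\item[(A)] $\max_\pi m_\pi/d_\pi\to0$;
\item[(B)] $\sum_\pi e^{-\eps d_\pi}\to0$ for every $\eps>0$;
\item[(C)] $\min_\pi\nu_\pi\to\infty$.
\end{itemize}
If (C) fails, then no sequence of orbits is AU.
\vskip4pt

Conditions (A) and (B) govern the second moments of a typical orbit. Thus groups of class two, such as the finite Heisenberg groups, are the only obstruction that second moments cannot detect. For irreducible groups (A) and (B) hold automatically, and the answer depends only on the abstract group.
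\vskip4pt

\nid{\bf Corollary 1.2.} For irreducible finite groups $G\subset O(q)$ with $q\to\infty$, the following are equivalent: some sequence of orbits is AU; typical orbits are AU; the least index in $G$ of a nilpotent subgroup of class at most two tends to infinity.
\vskip4pt

By the theorems of Sudakov [S] and of Diaconis and Freedman [DF], {\it most} marginals of a nearly isotropic distribution on a high-dimensional sphere are nearly normal. The AU property requires this of {\it all} marginals. For the symmetric group, the classical tool is Hoeffding's combinatorial central limit theorem [H]. Results uniform in the direction are known for independent samples (see Bartl and Mendelson [BM]) and for unions of many independently randomized Hadamard bases (Cherapanamjeri and Nelson [CN]). For general finite groups, Green [G] bounded the width of every orbit, and Gilles and F\"uhr [GF] obtained restricted isometry estimates for random orbits. The difficulty in Question 1 is that the orbit depends on only $q$ random variables, while the direction $w$, chosen afterwards, also has about $q$ degrees of freedom.

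The necessity of (A)--(C) is proved in \S2--3. Sufficiency is proved in \S4--5, using a group-theoretic result from the Appendix. Applications appear in \S6. Ideas taken from other work are credited where they are used.

\sect{2. Marginals and second moments.}
The marginals of the uniform distribution on the sphere of radius $\sqrt q$ converge to $N(0,1)$. Hence, when $|x|/\sqrt q\to1$, the orbits $Gx$ are AU iff
\begin{equation}\label{AU}
\sup_{|w|=1,\ t\in\R}\big|\Pr[w'gx\le t]-\Phi(t)\big|\to0.
\end{equation}

Throughout, $g,h,k$ are independent uniform elements of $G$, and $\E_g$ averages over $g$ alone. The norms $\|\cdot\|_p$ and inner product $\langle\cdot,\cdot\rangle$ of functions on $G$ refer to the uniform distribution. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_\HS$. For $x,y$ in a real orthogonal $G$-module, define
\[
f_{x,y}(g):=y'gx,\qquad \Gam_x:=\E_g(gx)(gx)',\qquad |x|_G:=\|\Gam_x\|^{1/2}.
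\]
The matrix $\Gam_x$ commutes with $G$, and $|x|_G=\sup_{|y|=1}\|f_{x,y}\|_2$ is a norm.
\vskip4pt

\nid{\bf Lemma 2.1.} Let $P$ be the orthogonal projection onto an $n$-dimensional submodule and let $F:G\to\mathbb C$. Then
\begin{align}
&|Px|^2=\tr(P\Gam_x)\le n|x|_G^2,\qquad |Px|_G\le|x|_G,\label{proj}\\
&\|f_{x,y}\|_2=\|f_{y,x}\|_2\le|x|_G|y|,\qquad |\E_gF(g)gx|\le|x|_G\|F\|_2,\label{bessel}\\
&|\langle f_{x,y},f_{\tilde x,\tilde y}\rangle|\le|x|\,|y|\,|\tilde x|_G\,|\tilde y|_G.\label{cross}
\end{align}
\nid{\bf Proof.} The first two lines follow from the definitions and duality. The inner product in \eqref{cross} equals $\tr(A'B)$, where $A=\E_g(gx)(g\tilde x)'$ and $B=\E_g(gy)(g\tilde y)'$. Applying \eqref{bessel} to each row gives $\|A\|_\HS\le|x||\tilde x|_G$, and likewise for $B$.\done

\nid{\bf Proposition 2.2.} If typical orbits are AU, then (A) and (B) hold.
\vskip2pt

\nid{\bf Proof.} Since $w'\Gam_vw\ge\E_g\min\{(w'gv)^2,T\}$ for every $T$, \eqref{AU} implies
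\begin{equation}\label{lmin}
\lam_{\min}(\Gam_v)\ge1-o_p(1).
\end{equation}
By \eqref{proj}, $\lam_{\min}(\Gam_v)\le|Pv|^2/{\rm rank}\,P$ for every nonzero invariant projection $P$.

Choose one irreducible submodule of each type $\pi$. The projections $v_\pi$ of $v$ onto these are independent. Scaling the Gaussian density gives
\[
\Pr\big[|v_\pi|\le e^{-\eps}\sqrt{d_\pi}\big]\ge e^{-\eps d_\pi}\Pr\big[|v_\pi|\le\sqrt{d_\pi}\big]\ge\tfrac12e^{-\eps d_\pi}.
\]
Thus $\Pr[\lam_{\min}(\Gam_v)>e^{-2\eps}]\le\exp(-\frac12\sum e^{-\eps d_\pi})$, and \eqref{lmin} yields (B). In particular $\min d_\pi\to\infty$.

Suppose that $m_\pi\ge cd_\pi$ along a subsequence, where $0<c<1$. Identify the sum of $m=\lfloor cd_\pi\rfloor$ copies of $\pi$ with the $d_\pi\times m$ matrices, so that $v$ projects to a standard Gaussian matrix $X$. For a unit vector $a\in\R^m$, the matrices $xa'$ form an irreducible submodule, on which the projection of $v$ has length $|Xa|$. By the Marchenko--Pastur law, $\min_a|Xa|^2/d_\pi\le(1-\sqrt c)^2+o_p(1)$. This contradicts \eqref{lmin}.\done

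For a real or complex $G$-module $V$ with character $\chi$, put
\begin{equation}\label{kappa}
\kappa(G,V):=\E_{g,h}|\chi(ghg^{-1}h^{-1})|^2/(\dim V)^2.
\end{equation}

\nid{\bf Definition 2.3.} A nonzero real orthogonal $G$-module is {\it $\eps$-admissible} if its irreducible constituents satisfy
\[
\max_\pi m_\pi/d_\pi\le\eps,\qquad\sum\nolimits_\pi e^{-\eps d_\pi}\le\eps,\qquad\max_\pi\kappa(G,\pi)\le\eps.
\]

Nonzero submodules of an $\eps$-admissible module are $\eps$-admissible. By Proposition A.1 in the Appendix, (A)--(C) imply that for every $\eps>0$, $\R^q$ is eventually $\eps$-admissible.

In statements about admissible modules, $\eps$ is small and $C$ denotes an absolute constant that may change from line to line. There $o(1)$ denotes a quantity that tends to 0 with $\eps$, uniformly over groups and modules, when the other parameters are fixed.
\vskip4pt

\nid{\bf Lemma 2.4.} Let $V$ be $\eps$-admissible, with dimension $n$ and character $\chi$, and let $v$ be standard Gaussian in $V$. Then $n\ge1/\eps$, and
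\begin{align}
&\|\chi\|_2^2\le4\eps n,\qquad\|\E_gF(g)g^{-1}\|_\HS^2\le4\eps\|F\|_2^2,\label{planch}\\
&\E|v|_G^2\le1+o(1),\qquad\Pr[\,|v|_G>2\,]\le\eps.\label{iso}
\end{align}
\nid{\bf Proof.} Clearly $n\ge d_\pi\ge1/\eps$. A real irreducible module has at most two complex irreducible summands, and they have equal dimension. So each constituent of $V\otimes\mathbb C$ has multiplicity at most $4\eps$ times its dimension. Character orthogonality and Plancherel's formula now give \eqref{planch}.

The top eigenspace of $\Gam_v$ contains an irreducible submodule, which is the range of an isometric intertwiner $T$ from some $\pi$ to $V$. By \eqref{proj}, $|v|_G=|T'v|/\sqrt{d_\pi}$. The intertwiners from $\pi$ to $V$ form a space of dimension at most $4m_\pi\le4\eps d_\pi$. Its unit ball in the operator norm therefore has a $\sqrt\eps$-net of size at most $(3/\sqrt\eps)^{4\eps d_\pi}$. For $r\ge\eps^{1/4}$, Gaussian concentration at the net points gives
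\[
\Pr\big[(1-\sqrt\eps)|v|_G>1+r\big]\le\sum\nolimits_\pi(3/\sqrt\eps)^{4\eps d_\pi}e^{-r^2d_\pi/2}\le\eps e^{-r^2/4},
\]
because $4\eps\log(3/\sqrt\eps)+\eps\le r^2/4$ for small $\eps$. This implies \eqref{iso}.\done

\sect{3. Groups of class two have no uniform orbits.}
We show that a fixed fraction of any orbit of such a group satisfies a polynomial equation in at most six coordinates. The model for the argument is the Wigner function, which is real because it is the expectation of a displaced parity operator (Royer [R]).
\vskip4pt

\nid{\bf Lemma 3.1.} Let $H\subset O(n)$, $n\ge3$, be finite, irreducible, and nilpotent of class at most two. For every $u\in\R^n$ there is a nonzero real polynomial $p$ on $\R^n$, of degree at most 4 and depending on at most six linear functionals, such that $p(hu)=0$ for at least one third of the elements $h\in H$.
\vskip2pt

\nid{\bf Proof.} If $u=0$, any nonzero linear form will do, so assume $u\ne0$. Write $hk=c(h,k)kh$. Then $c(h,k)$ is central and is multiplicative in each variable.

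Suppose first that the center lies in $\{\pm I\}$. Then $c(h^2,k)=I$ for all $k$, so $h^2=\pm I$. The average of $\tr(h^2)$ is the dimension of the space of invariant symmetric forms minus that of the invariant alternating forms, hence is at most 1. So $h^2=-I$ with probability at least $\frac12(1-\frac1n)\ge\frac13$. Such an $h$ is skew-symmetric, and we may take $p(x)=u'x$.

Otherwise there is a central element $z\ne\pm I$. The symmetric matrix $z+z'$ commutes with $H$, so it is scalar. A multiple of $z-z'$ is therefore an orthogonal complex structure commuting with $H$. Thus $\R^n$ becomes an irreducible unitary module of complex dimension at least 2, and each $c(h,k)$ is a scalar. Write $(\cdot,\cdot)$ for the Hermitian product, linear in its first variable.

The unitary maps $B\mapsto hBh$ on complex matrices commute with one another, since $hkBkh=khBhk$. They have a common eigenvector $B\ne0$:
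\[
hBh=\lam(h)B,\qquad|\lam(h)|=1,\qquad\lam(h^{-1})=\lam(h)^{-1}.
\]
The adjoint $B^*$ satisfies the same equations, so we may take $B$ Hermitian. Its kernel is invariant, so $B$ is invertible. Because $Bh=\lam(h)(Bh)^*$, the function $f(h):=(hu,Bu)$ satisfies $f(h)=\lam(h)\overline{f(h)}$.

For $a\in H$ we have $ahBah=c(a,h)\,ahBha$, so $\lam(ah)=c(a,h)\lam(a)\lam(h)$. Hence $\lam(ah)\lam(a^{-1}h)=\lam(h)^2$, and it follows that
\begin{equation}\label{real}
f(ah)\,f(a^{-1}h)\,\overline{f(h)}^{\,2}\in\R\qquad\hbox{for all }h\in H.
\end{equation}
By irreducibility we can choose $a$ so that $Bu$ is not an eigenvector of $a$. Set $\ell_j(x)=(a^jx,Bu)$ and $p={\rm Im}(\ell_1\ell_{-1}\bar\ell_0^{\,2})$. By \eqref{real}, $p$ vanishes on $Hu$. If $p$ vanished identically, the holomorphic function $\ell_1\ell_{-1}/\ell_0^2$ would be real, hence constant. Then $\ell_1$ would be proportional to $\ell_0$, contrary to the choice of $a$.\done

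\nid{\bf Proposition 3.2.} If (C) fails, then no sequence of orbits is AU.
\vskip2pt

\nid{\bf Proof.} Pass to a subsequence along which some constituent $\pi$ has $\nu_\pi\le K$. Suppose that $Gx$ is AU, with $|x|=\sqrt q$. By \eqref{AU} and the Cram\'er--Wold device, $Tgx$ converges in distribution to $N(0,I_r)$ for each fixed $r$ and any $r\times q$ matrices $T$ with orthonormal rows. The projection of $gx$ onto a copy $V_\pi$ of $\pi$ has constant length, so $d_\pi\to\infty$.

Let $H\subset G$ have index at most $K$, with $\pi(H)$ of class at most two. Take an irreducible $H$-submodule of $V_\pi$. Its translates span $V_\pi$, so its dimension is at least $d_\pi/K$, which eventually exceeds 2. Apply Lemma 3.1 to the projection of $x$ onto this submodule. We obtain $6\times q$ matrices $T$ as above, and nonzero polynomials $p$ of degree at most 4 on $\R^6$, such that $\Pr[p(Tgx)=0]\ge1/(3K)$.

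Normalize the coefficient vectors and pass to a subsequence along which $p\to p_\infty\ne0$. The portmanteau theorem gives $\Pr[p_\infty(Y)=0]\ge1/(3K)$ for $Y\sim N(0,I_6)$, which is impossible.\done

\sect{4. Normal marginals in flat directions.}
In this section $V$ is $\eps$-admissible, with dimension $n$ and character $\chi$, and $v$ is standard Gaussian in $V$. Call $\theta\in V$ {\it $K$-flat} if $|\theta|_G\le K/\sqrt n$; then $|\theta|\le K$ by \eqref{proj}. When $V$ is irreducible, every unit vector is 1-flat.

The first two lemmas control the mixed second derivative, in $\theta$ and $v$, of the characteristic function $\E_ge^{i\theta'gv}$. For $a,b\in V$, let $S(a,b)$ be the operator that sends an $n\times n$ matrix $B$ to the function $g\mapsto(ga)'B(gb)$. We regard it as a map from the Hilbert--Schmidt matrices to $L^2(G)$, and define
\[
\eta(v):=n^{-1/2}\,\E_k\|S(v,kv)\|.
\]

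\nid{\bf Lemma 4.1.} If $F:G\to[-1,1]$ and $y\in V$, then $M:=\E_gF(g)(g^{-1}y)(gv)'$ satisfies
\[
\|M\|_\HS^2\le n|y|_G^2\,|v|_G\,\eta(v)^{1/2}.
\]
\nid{\bf Proof.} By the Cauchy--Schwarz inequality, $\|M\|\le|y|_G|v|_G$. Also $\|M\|_\HS^2=y'u$, where $u=\E_gF(g)gMgv$. Expand $|u|^2$ as an average over the independent pair $(g,gk)$. Since $\|M'kM\|_\HS\le\sqrt n\|M\|^2$,
\[
|u|^2\le\E_k\E_g\big|(gv)'M'kM(gkv)\big|\le n\|M\|^2\eta(v).
\]
Now use $|y|\le\sqrt n|y|_G$.\done

\nid{\bf Lemma 4.2.} $\E\,\eta(v)\le C\eps^{1/8}$.
\vskip2pt

\nid{\bf Proof.} For a function $f$ on $G$, let $T_f$ be the operator on $L^2(G)$ with kernel $f(g^{-1}h)$, so that $\|T_f\|\le\|f\|_1$. The mean $S_k:=\E_vS(v,kv)$ sends $B$ to the function $\tr(Bgkg^{-1})$. Hence $S_kS_k^*=T_f$ with $f(h)=\chi(k^{-1}hkh^{-1})$. Decomposing $\chi$ into real irreducible characters gives
\begin{equation}\label{mean}
\E_k\|S_k\|^2\le\sum\nolimits_\pi m_\pi d_\pi\,\kappa(G,\pi)^{1/2}\le\sqrt\eps\,n.
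\end{equation}

Let $a,b$ be independent standard Gaussian vectors. Then so are $v=(a+b)/\sqrt2$ and $\tilde v=(a-b)/\sqrt2$, and
\[
S(v,kv)-S(\tilde v,k\tilde v)=S(a,kb)+S(b,ka).
\]
By Jensen's inequality, for each $k$,
\begin{equation}\label{decouple}
\E\|S(v,kv)-S_k\|\le2\,\E\|S(a,b)\|.
\end{equation}
Put $\phi=f_{a,a}$ and $\psi=f_{b,b}-\chi$, so that $S(a,b)S(a,b)^*=T_{\phi\chi}+T_{\phi\psi}$. The first operator has norm at most $\|\phi\|_2\|\chi\|_2$. The second is self-adjoint, so
\begin{equation}\label{trace4}
\|T_{\phi\psi}\|^4\le\tr\,T_{\phi\psi}^4=\E_{g_1g_2g_3g_4=1}\prod\nolimits_{i=1}^4\phi(g_i)\psi(g_i).
\end{equation}
In this average any three of the $g_i$ are independent.

Now take expectations in $b$. The $\psi(g)$ are centered Gaussian quadratic forms with matrices $(g+g^{-1})/2$. Their covariances are $\chi(gh)+\chi(gh^{-1})$, and their joint fourth cumulants are at most $48n$ in absolute value. By Cauchy--Schwarz, the cumulant contributes at most $48n\|\phi\|_2^4$ to \eqref{trace4}. The three pairings $\{i,j\},\{l,m\}$ contribute twelve terms, each bounded by
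\[
\E\Big[\big|\chi(g_ig_j^{\pm1})\phi(g_i)\phi(g_l)\big|\cdot\big|\chi(g_lg_m^{\pm1})\phi(g_m)\phi(g_j)\big|\Big]\le\|\chi\|_2^2\|\phi\|_2^4.
\]
Here we used Cauchy--Schwarz and the independence of the three arguments within each factor. By \eqref{planch}, $\E_b\|T_{\phi\psi}\|\le Cn^{1/4}\|\phi\|_2$.

Finally $\E\|\phi\|_2^2\le\|\chi\|_2^2+2n\le3n$, so
\[
\E\|S(a,b)\|^2\le C\sqrt n\,(\sqrt{\eps n}+n^{1/4})\le C\eps^{1/4}n.
\]
Combine this with \eqref{mean} and \eqref{decouple}.\done

The next proof uses the Maurey--Pisier rotation argument [Pi] and the PAC-Bayesian smoothing method. Aden-Ali [A] applied the latter to random tensors in order to sharpen an estimate of Lata{\l}a [L]. Here it works because the gradient in $v$ of the characteristic function can be recovered from a very noisy observation of $\theta$.
\vskip4pt

\nid{\bf Proposition 4.3.} For fixed $K$, uniformly over nonrandom $F:G\to\mathbb C$ with $|F|\le1$,
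\begin{equation}\label{cf}
\E\sup_{\theta\ K\text{-flat}}\Big|\E_gF(g)\big(e^{i\theta'gv}-e^{-|\theta|^2/2}\big)\Big|=o(1).
\end{equation}
\nid{\bf Proof.} The quantity inside the absolute value has mean 0. Its gradient in $v$ is $iQ(\theta)$, where
\[
Q(\theta):=\E_gF(g)e^{i\theta'gv}g^{-1}\theta,\qquad|Q(\theta)|\le|\theta|_G.
\]
Let $z$ be an independent copy of $v$. Symmetrize, and integrate the gradient along the path $v\cos\alpha+z\sin\alpha$ from $v$ to $z$. At each $\alpha$ the position and velocity are independent standard Gaussian vectors. Thus the left side of \eqref{cf} is at most $2\,\E\sup_\theta|z'Q(\theta)|$.

For every $v$ we have $\E_z\sup_\theta|z'Q(\theta)|\le K$. By \eqref{iso} and Lemma 4.2, it therefore suffices to treat a fixed $v\ne0$ with
\[
|v|_G\le2,\qquad\eta(v)\le\eps^{1/16}.
\]
Let $\tilde Q$ be the projection of $Q$ onto $v^\perp$. Replacing $Q$ by $\tilde Q$ changes the expected supremum by at most $K/\sqrt n=o(1)$.

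Fix $s>0$ and let $\xi\sim N(0,s^2I/n)$. Put $c=e^{-s^2|v|^2/(2n)}\ge e^{-2s^2}$. Then $\E_\xi e^{i\xi'gv}=c$, while $\E_\xi e^{i\xi'gv}g^{-1}\xi$ is a multiple of $v$. Hence
\begin{equation}\label{reproduce}
\E_\xi\tilde Q(\theta+\xi)=c\,\tilde Q(\theta).
\end{equation}
With $F_y(g)=F(g)e^{iy'gv}$, the Jacobian of $Q$ at $y$ is
\[
\E_gF_y(g)g^{-1}+i\,\E_gF_y(g)(g^{-1}y)(gv)'.
\]
Apply \eqref{planch} to the first term, and Lemma 4.1 to the real and imaginary parts of $F_y$ in the second. The squared Hilbert--Schmidt norm of the Jacobian is then at most $C\eps^{1/32}(1+n|y|_G^2)$. For $K$-flat $\theta$, \eqref{iso} gives $\E_\xi\,n|\theta+\xi|_G^2\le C(K^2+s^2)$. The Gaussian Poincar\'e inequality and \eqref{reproduce} now yield
\begin{equation}\label{decode}
\E_\xi\big|c^{-1}\tilde Q(\theta+\xi)-\tilde Q(\theta)\big|^2=o(1)/n,
\end{equation}
uniformly over $K$-flat $\theta$.

Let $u$ be any of the four maps $\pm{\rm Re}\,\tilde Q$, $\pm{\rm Im}\,\tilde Q$. Let $\Psi(y)$ be the point nearest to $u(y)/c$ in the Euclidean ball of radius $K/\sqrt n$. This ball contains $u(\theta)$, so by \eqref{decode},
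\[
z'u(\theta)\le\E_\xi z'\Psi(\theta+\xi)+o(1)|z|/\sqrt n.
\]
The relative entropy of $\theta+\xi$ with respect to $\xi$ is at most $nK^2/(2s^2)$. For $t>0$, the Gibbs variational inequality gives
\[
t\,\E_\xi z'\Psi(\theta+\xi)\le\frac{nK^2}{2s^2}+\log\E_\xi e^{tz'\Psi(\xi)}.
\]
The right side does not depend on $\theta$. By Jensen's inequality, the expectation in $z$ of its last term is at most $t^2K^2/(2n)$. Taking $t=n/s$, we obtain
\[
\E_z\sup_\theta z'u(\theta)\le K^2/s+o(1).
\]
The four suprema are nonnegative because $u(0)=0$, so their sum dominates $\sup_\theta|z'\tilde Q(\theta)|$. Let $\eps\to0$ and then $s\to\infty$.\done

Let $W_2$ denote the quadratic Wasserstein distance.
\vskip4pt

\nid{\bf Proposition 4.4.} Let $w$ be a random $K$-flat unit vector, with any dependence on $v$. For each fixed $g\in G$, let $\mu_g$ be the law of $w'gv$. Then for fixed $K$, uniformly over all such $w$,
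\[
\E_gW_2^2\big(\mu_g,N(0,1)\big)=o(1).
\]
\nid{\bf Proof.} Consider any sequence of instances with $\eps\to0$. Given $t$, choose a unimodular $F$ such that $F(g)(\hat\mu_g(t)-e^{-t^2/2})\ge0$, where $\hat\mu_g$ is the characteristic function of $\mu_g$. Proposition 4.3, with $K|t|$ in place of $K$, gives $\E_g|\hat\mu_g(t)-e^{-t^2/2}|\to0$. Thus $\mu_g$ converges weakly to $N(0,1)$, in probability.

Let $Y$ and $Z$ be the quantile functions of $\mu_g$ and $N(0,1)$, evaluated at one uniform variable independent of $g$. Then $Y-Z\to0$ in probability. By \eqref{bessel} and \eqref{iso}, $\E Y^2\le\E|v|_G^2\le1+o(1)$. Hence $\E(Y-Z)Z\to0$, and
\[
\E(Y-Z)^2=\E Y^2-1-2\E(Y-Z)Z\le o(1),
\]
as required.\done

\sect{5. Normal marginals in all directions.}
An arbitrary direction is a sum of flat pieces, but the number of pieces is unbounded, and the submodules that carry them depend on $v$. We separate the pieces by gaps, as in Bernstein's blocking method, and reveal them one at a time. The earlier pieces will carry too little information to affect the next one. To express this we use Talagrand's transportation inequality [T] in the following form. If $v$ has the standard Gaussian law conditioned on an event $A$, then it can be coupled with a standard Gaussian vector $v^*$ so that
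\begin{equation}\label{T2}
\E|v-v^*|^2\le2\log(1/\Pr[A]).
\end{equation}

\nid{\bf Proposition 5.1.} For each $0<\delta<\frac12$, the following holds for all sufficiently small $\eps$. Let $\R^q$ be $\eps$-admissible and let $v\sim N(0,I_q)$ be independent of $g$. Let $\theta=\theta(v)$ be measurable, with $|\theta|=1$ if $|v|_G\le2$ and $\theta=0$ otherwise. Then $\theta'gv$ can be coupled with $Z\sim N(0,1)$ so that $\E(\theta'gv-Z)^2\le C\delta$.
\vskip2pt

\nid{\bf Proof.} Set $N=\lceil\delta^{-2}\rceil$, $L=R^N$, and $\beta=\delta/\sqrt L$, where $R\ge\delta^{-4}$ is so large that $\log(3/\beta)\le\delta^2R$. These parameters depend only on $\delta$, and $\eps$ is chosen after them.
\vskip4pt

{\it Step 1: Decomposition.} For $r\in\{1,\dots,N\}$ let $\lam_j=R^rL^{1-j}$, $j\ge1$. Call $(R\lam_{j+1},\lam_j]$ a block and $(\lam_{j+1},R\lam_{j+1}]$ a gap. Blocks and gaps cover $(0,1]$, and the gaps for different $r$ are disjoint. Since $\tr\,\Gam_\theta\le1$, we can fix $r$ so that the expected sum of the eigenvalues of $\Gam_\theta$ that lie in gaps is at most $\delta^2$. Also fix $J$ with $q\lam_{J+1}\le\delta^2$.

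For $j\le J$, let $P_j$ be the spectral projection of $\Gam_\theta$ for the $j$th block; it commutes with $G$. Put
\[
n_j={\rm rank}\,P_j,\qquad\theta_j=P_j\theta,\qquad a_j=|\theta_j|,\qquad f_j=f_{v,\theta_j}.
\]
Then $\sum a_j^2\le1$, and by \eqref{proj},
\begin{align}
&\textstyle\E|\theta-\sum_j\theta_j|^2\le2\delta^2,\label{rest}\\
&|\theta_j|_G^2\le\lam_j,\qquad Rn_j\lam_{j+1}\le a_j^2\le n_j\lam_j\le La_j^2.\label{block}
\end{align}
If $n_j=0$, all the approximants defined below are taken to be 0. If $n_j>0$, then $|v|_G\le2$ and $\eps n_j\ge1$.
\vskip4pt

{\it Step 2: Discretization.} An invariant projection of rank $n$, whose range has multiplicities $(r_\pi)$, has the form $TT'$ for an isometric intertwiner $T$ from $\bigoplus r_\pi\pi$ to $\R^q$. These intertwiners lie in a space of dimension at most $4\sum m_\pi r_\pi\le4\eps n$. So the projections with given $(r_\pi)$ have a $\beta$-net, in the operator norm, of size at most $(5/\beta)^{4\eps n}$.

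Let $\hat P_j$ be a net point within $\beta$ of $P_j$, having the same multiplicities. Round $a_j$ down to a multiple $\hat a_j$ of $\beta\sqrt{n_j\lam_j}$, so that $0\le a_j-\hat a_j\le\delta a_j$. Call $(\hat P_j,\hat a_j)$ the $j$th {\it label}. For given $(r_\pi)$ it takes at most $(5/\beta)^{5\eps n}$ values. Moreover
\[
\sum\nolimits_{(r_\pi)}e^{-\eps\sum r_\pi d_\pi}\le\prod\nolimits_\pi(1-e^{-\eps d_\pi})^{-1}\le(1-\eps)^{-1}.
\]
By Gibbs' inequality, the Shannon entropy of the $j$th label is at most
\begin{equation}\label{label}
\big(1+5\log(5/\beta)\big)\,\eps\,\E n_j+2\eps.
\end{equation}

The unit ball of $|\cdot|_G$ in the range of $\hat P_j$ has a $\beta$-net of size at most $(3/\beta)^{n_j}$. From two dilates of this net, choose $x_j$ and $y_j$ such that
\begin{align*}
|x_j|_G&\le2,&|x_j-\hat P_jv|_G&\le2\beta,\\
|y_j|_G&\le\sqrt{\lam_j},&|y_j-\hat P_j\theta_j|_G&\le\beta\sqrt{\lam_j}.
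\end{align*}
All nets are fixed in advance, and all choices are measurable functions of $v$. By \eqref{proj} and \eqref{block}, $|y_j-\theta_j|\le2\delta a_j$, so $|y_j|\le2a_j$. Put $\hat f_j=f_{x_j,y_j}$. Then by \eqref{bessel},
\begin{equation}\label{round}
\|f_j-\hat f_j\|_2\le|v|_G|\theta_j-y_j|+|\hat P_jv-x_j|_G|y_j|\le8\delta a_j.
\end{equation}

Let ${\cal G}_j$ be the finite $\sigma$-field generated by the labels with index $l\le j$ and the pairs $(x_l,y_l)$ with $l<j$. Let $H_j$ be its entropy. Given its label, the $l$th pair has entropy at most $2\log(3/\beta)\E n_l$. By \eqref{block},
\[
\sum\nolimits_{j\ge l}\lam_jn_l\le2La_l^2,\qquad\sum\nolimits_{j>l}\lam_jn_l\le2a_l^2/R.
\]
Use the first bound with \eqref{label} for the labels, and the second for the pairs. Since $\sum_jj\lam_j\le4L$, we obtain, for small $\eps$,
\begin{equation}\label{entropy}
\sum\nolimits_j\lam_jH_j\le4\log(3/\beta)/R+o(1)\le5\delta^2.
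\end{equation}

{\it Step 3: Conditional normality.} Let $\Delta_j$ be the $W_2$ distance between $N(0,\hat a_j^2)$ and the conditional law of $\hat f_j(g)$ given ${\cal G}_j$ and $g$. We claim that
\begin{equation}\label{Delta}
\sum\nolimits_j\E\Delta_j^2\le C\delta^2.
\end{equation}
Condition on an atom $A$ of ${\cal G}_j$ on which $n_j>0$. Both $\hat P_j$ and $\hat a_j$ are constant on $A$. By \eqref{block}, the unit vector $w=\hat P_j\theta_j/|\hat P_j\theta_j|$ satisfies
\[
|w|_G\le2\sqrt{\lam_j}/a_j\le2\sqrt{L/n_j},\qquad|\theta_j-\hat a_jw|\le3\delta a_j.
\]
Couple $v$ with $v^*$ as in \eqref{T2}, independently of $g$. By \eqref{bessel} and \eqref{round},
\[
\|\hat f_j-\hat a_jf_{v^*,w}\|_2\le14\delta a_j+2\sqrt{\lam_j}\,|v-v^*|.
\]
Proposition 4.4 applies to $\hat P_jv^*$ and $w$ in the range of $\hat P_j$, with $K=2\sqrt L$. For small $\eps$ it follows that
\[
\E[\Delta_j^2\mid A]\le C\delta^2\E[a_j^2\mid A]+C\lam_j\log(1/\Pr[A]).
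\]
Average over $A$, sum over $j$, and use \eqref{entropy} to obtain \eqref{Delta}.
\vskip4pt

{\it Step 4: The conditional means.} Define the random functions on $G$
\[
\tau_j=\E[\hat f_j\mid{\cal G}_j],\qquad e_j=f_j-\hat f_j+\tau_j.
\]
Since $|\tau_j(g)|\le\Delta_j$, \eqref{round} and \eqref{Delta} give $\sum\E\|e_j\|_2^2\le C\delta^2$.

Each of $f_j$ and $\hat f_j$ has the form $f_{x,y}$ with
\[
|x|\le2\sqrt{n_j},\qquad|y|\le2a_j,\qquad|x|_G\le2,\qquad|y|_G\le\sqrt{\lam_j};
\]
for $f_j$ take $x=P_jv$. Consider such a function with index $j$ and another with index $l>j$. By \eqref{cross} and \eqref{block}, the absolute value of their inner product is at most
\[
8a_j\sqrt{n_j\lam_l}\le8a_j^2R^{-1/2}L^{-(l-j-1)/2}.
\]
This holds even when the two functions come from different values of $v$, with $a_j$ evaluated at the first value. It can therefore be averaged to cover $\tau_j$ and $\tau_l$. Summing gives $\sum_{j<l}\E|\langle e_j,e_l\rangle|\le CR^{-1/2}\le C\delta^2$. Thus
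\begin{equation}\label{errors}
\textstyle\E\|\sum_je_j\|_2^2\le C\delta^2.
\end{equation}

{\it Step 5: A martingale coupling.} Let $U_1,\dots,U_J$ be uniform variables, independent of each other and of $(v,g)$. Let ${\cal H}_j$ be generated by ${\cal G}_j$, $g$, and $U_1,\dots,U_{j-1}$. Use the conditional quantile coupling, with $U_j$ to split atoms, to construct an ${\cal H}_{j+1}$-measurable $Z_j$ such that
\[
Z_j\mid{\cal H}_j\sim N(0,\hat a_j^2),\qquad\E\big[(\hat f_j(g)-Z_j)^2\mid{\cal H}_j\big]=\Delta_j^2.
\]
The variables $M_j=\hat f_j(g)-\tau_j(g)-Z_j$ are martingale differences, so $\E(\sum M_j)^2\le C\delta^2$ by \eqref{Delta}. Now
\[
\textstyle\theta'gv-\sum_jZ_j=(\theta-\sum_j\theta_j)'gv+\sum_je_j(g)+\sum_jM_j.
\]
By \eqref{bessel}, \eqref{rest}, and \eqref{errors}, this has mean square at most $C\delta^2$.

Finally, take an independent $Z_0\sim N(0,1)$ and set
\[
\textstyle Z=\sum_jZ_j+(1-\sum_j\hat a_j^2)^{1/2}Z_0.
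\]
The bounded martingale $\exp\sum_{l\le j}(itZ_l+t^2\hat a_l^2/2)$ has mean 1, so $\E e^{itZ}=e^{-t^2/2}$. The last term of $Z$ has mean square at most $\eps+2\delta^2+2\delta\le C\delta$.\done

\nid{\bf Proof of Theorem 1.1.} By Propositions 2.2 and 3.2, only sufficiency remains. Assume (A)--(C), so that $\R^q$ is eventually $\eps$-admissible for each $\eps>0$. For a bounded Lipschitz function $\varphi$ and $Z\sim N(0,1)$, put
\[
X(v)=\max_{|w|=1}\E_g\varphi(w'gv)-\E\varphi(Z).
\]
Apply Proposition 5.1 with $\theta(v)$ equal to a measurable maximizer when $|v|_G\le2$. Together with \eqref{iso}, this gives $\limsup\E X\le0$.

Replacing the maximum by the average over $w$ gives a lower bound for $X$. This lower bound tends to 0 in probability, because $|v|/\sqrt q\to1$. Since $X$ is bounded, it follows that $\E|X|\to0$. The same holds for $-\varphi$, so
\[
\E\max_{|w|=1}\big|\E_g\varphi(w'gv)-\E\varphi(Z)\big|\to0.
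\]
Finitely many such $\varphi$ control the Kolmogorov distance to $\Phi$ within any prescribed error. Thus \eqref{AU} holds in probability for $x=v$.\done

\sect{6. Comparisons among the groups.}
Table 1 shows that each of (A), (B), and (C) can be the deciding condition.

\begin{table}[h!]
\centering
\begin{tabular}{|p{8.2cm}|p{4.3cm}|}
\hline
Action&Typical orbits are AU\\
\hline\hline
Any doubly transitive group on $n$ coordinates&always\\
\hline
$S_n$ on functions of $k$-subsets, $1\le k\le n/2$&always\\
\hline
$S_n$ on the rows of an $n\times m$ matrix&iff $m=o(n)$, by (A)\\
\hline
$S_n^m$ within the columns of an $n\times m$ matrix&iff $\log m=o(n)$, by (B)\\
\hline
The Heisenberg group mod $n$ on $\mathbb C^n=\R^{2n}$&never, by (C)\\
\hline
\end{tabular}
\caption{Here $n\to\infty$, and $k$ and $m$ may depend on $n$. Each permutation action is restricted to the orthogonal complement of its fixed vectors.}
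\end{table}

To check the first row, recall that a doubly transitive group is irreducible on the zero-sum hyperplane. A nilpotent subgroup of index $K$ contains a normal nilpotent subgroup $N$ of index at most $K!$. If $N\ne1$, its center is transitive and abelian, hence regular and self-centralizing. So $|N|\le n$ and $K!\ge n-1$, which gives (C). In the second row there are $k$ constituents, each of multiplicity one. For large $n$ they are faithful and have dimension at least $n-1$. The remaining rows are immediate.
\vskip4pt

\nid{\bf Remark 6.1.} The first row shows that Question 4 of [P1] has an affirmative answer. For prime $n$, the $n(n-1)$ affine permutations already suffice. Gaussian order statistics differ from the vector of normal quantiles by $o_p(\sqrt n)$ in norm, so by \eqref{bessel} the $S_n$-orbits of the latter vector are also AU. This corrects Proposition 5.1 of [P1], where the expansion of the largest quantile has a logarithmic factor in the numerator that belongs in the denominator.\done

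Any $q-1$ points of the sphere lie on an equator. Hence an AU sequence of sets must have cardinality of larger order than $q$. Orbits can come arbitrarily close to this limit.
\vskip4pt

\nid{\bf Proposition 6.2.} Let $G$ run through nonabelian finite simple groups with $|G|\to\infty$, and let $\alpha>0$ tend to 0 arbitrarily slowly. Then $G$ has orthogonal representations of dimension $q\ge\alpha(|G|-1)$ whose typical orbits are AU.
\vskip2pt

\nid{\bf Proof.} Take $m_\pi=\lceil\alpha d_\pi\rceil$ copies of every nontrivial real irreducible representation. Then $q\ge\alpha\sum d_\pi^2\ge\alpha(|G|-1)$. Liebeck and Shalev [LS] proved that $\sum(\dim\rho)^{-2}\to0$, where $\rho$ runs over the nontrivial complex irreducible representations of $G$. This gives (B) and $\min d_\pi\to\infty$, hence also (A). Simplicity gives $\nu_\pi!\ge|G|$, hence (C).\done

Figiel, Lindenstrauss, and Milman [FLM] showed that $\ell_1^N$ has almost Euclidean subspaces of dimension proportional to $N$. When $N$ is the order of a large nonabelian simple group, such a subspace can be chosen invariant under a transitive group of coordinate permutations.
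\vskip4pt

\nid{\bf Corollary 6.3.} For each $\delta>0$ there is $c>0$ such that every sufficiently large nonabelian finite simple group $G$ has a left-translation-invariant space $W$ of real functions with $\dim W\ge c|G|$ and
\[
\Big|\,\|f\|_1-\sqrt{2/\pi}\,\|f\|_2\Big|\le\delta\|f\|_2\qquad\hbox{for all }f\in W.
\]
\nid{\bf Proof.} Otherwise there is a sequence of simple groups with $|G|\to\infty$ in which all such spaces have dimension $o(|G|)$. Apply Proposition 6.2 and let $W=\{f_{v,w}\mid w\in\R^q\}$, which is left-invariant. By \eqref{lmin} and \eqref{iso}, $\|\Gam_v-I\|\to0$ in probability. So with probability tending to 1, $\dim W=q$ and $\|f_{v,w}\|_2$ is uniformly close to 1 for unit $w$. Then \eqref{AU} shows that $\|f_{v,w}\|_1$ is uniformly close to $\sqrt{2/\pi}$. This is a contradiction if $\alpha\to0$ slowly enough.\done

\sect{7. Concluding remarks.}
For reducible groups, special orbits can be AU when typical ones are not. In the fourth row of Table 1, let every column be the same vector, chosen so that its $S_n$-orbits are AU. Every marginal is then a sum of independent centered terms, each close to normal in $W_2$ relative to its standard deviation. So this orbit is AU for every $m$, and (B) is not necessary for the existence of AU orbits. We do not know whether (A) is.
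\vskip4pt

\nid{\it Question 2: Can AU orbits exist when (A) fails? Is there a sequence of finite groups with $q\to\infty$ for which $\sup_{x\ne0}D(Gx)\to0$?}
\vskip4pt

Theorem 1.1 gives no rate of convergence, and the factor $e^{2s^2}$ lost in the proof of Proposition 4.3 limits that argument to logarithmic rates.
\vskip4pt

\nid{\it Question 3: For irreducible $G$, is $\E D(Gv)\le C\kappa(G,\R^q)^c$ for some absolute constants $C,c>0$?}

\sect{Appendix. Commutators with large trace.}
The following result links (C) with admissibility. It is an analogue for traces of P. M. Neumann's theorem [N] on groups with large commuting probability; see Eberhard and Shumyatsky [ES] for a metric version of that theorem.
\vskip4pt

\nid{\bf Proposition A.1.} For each $\eps>0$ there is $K(\eps)$ such that every finite irreducible $G\subset O(d)$ with $\kappa(G,\R^d)\ge\eps$ has a nilpotent subgroup of class at most two and index at most $K(\eps)$.
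\vskip4pt

We use standard character theory [I], including Jordan's theorem: a finite complex linear group of degree at most $R$ has an abelian subgroup whose index is bounded in terms of $R$.

A complex irreducible character $\psi$ has mean $1/\psi(1)$ on commutators. So if $V$ is a unitary module of dimension $n$, then
\begin{equation}\label{frob}
\kappa(G,V)=n^{-2}\sum\nolimits_\rho1/\dim\rho,
\end{equation}
where $\rho$ runs, with multiplicity, over the irreducible summands of $\End\,V$ under conjugation. On restriction to a subgroup no term of this sum decreases, and the term of any summand that becomes reducible at least doubles. Also, by convexity in \eqref{kappa}, some irreducible summand $V_1$ of $V$ has $\kappa(G,V_1)\ge\kappa(G,V)$.
\vskip4pt

\nid{\bf Lemma A.2.} Let $V$ be an irreducible unitary $G$-module with $\kappa(G,V)\ge\eps$, and put $R=\lceil2/\eps\rceil$. There is a subgroup $H$, of index bounded in terms of $R$, such that either
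\begin{itemize}
\item[(i)] the commutators of $H$ act as scalars on some nonzero $H$-submodule, or
\item[(ii)] $\kappa(H,V)\ge\kappa(G,V)+1/(2R^6)$.
\end{itemize}

\nid{\bf Proof.} Let $n=\dim V$, and let $W$ be the sum of the irreducible submodules of $\End\,V$ of dimension at most $R$. The other summands contribute at most $R^{-2}\le\eps/2$ to \eqref{frob}. Hence $\dim W\ge\eps n^2/2\ge n^2/R$.

Suppose first that all summands of $W$ are one-dimensional. Then the commutator subgroup $[G,G]$ commutes with $W$. By Clifford's theorem, the restriction of $V$ to $[G,G]$ has $r$ isotypic components, with a common multiplicity and a common irreducible dimension $e$. Its commutant has dimension $n^2/(re^2)$, so $re^2\le R$. The span of $[G,G]$ in $\End\,V$ is a submodule of dimension $re^2$. It therefore lies in $W$ and is commutative, so $e=1$. The stabilizer $H$ of one isotypic component has index $r\le R$ and satisfies (i).

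Otherwise, fix an irreducible $\Sigma\subset W$ with $\dim\Sigma\ge2$. Call an irreducible module $\rho$ {\it linked} if $\Sigma\otimes\rho$ is reducible. Comparing norms of characters shows that this holds iff $\bar\Sigma\otimes\rho$ is reducible, and iff $\End\,\Sigma$ and $\End\,\rho$ share a nontrivial constituent. Write $W=W_1\oplus W_0$, the sums of the linked and the unlinked summands.

If $\{B_i\}$ is an orthonormal basis of $\Sigma$, then $\sum B_i^*B_i$ commutes with $G$ and so is a positive scalar. Thus $X\mapsto(B_iX)_i$ is injective, and the span $\Sigma W_0$ of products has dimension at least $\dim W_0/R$. This span is a quotient of $\Sigma\otimes W_0$. Its irreducible summands therefore have the form $\Sigma\otimes\rho$, with dimension at most $R^2$. They are linked, because $\bar\Sigma\otimes\Sigma\otimes\rho$ properly contains $\rho$. So the linked summands of $\End\,V$ of dimension at most $R^2$ have total dimension at least
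\begin{equation}\label{linked}
\max\{\dim W_1,\ \dim W_0/R\}\ge n^2/(2R^2).
\end{equation}

By Jordan's theorem, a subgroup $A$ of bounded index acts on $\Sigma$ by commuting operators. On $A$, the module $\End\,\Sigma$ is a sum of at most $R^2$ linear characters. Let $H\subset A$ be the intersection of the kernels of those that have order at most $R^2$. Its index in $G$ is bounded in terms of $R$.

We claim that every linked $\rho$ with $\dim\rho\le R^2$ is reducible on $H$. Suppose that one such $\rho$ is irreducible on $H$, hence on $A$. The shared constituent provides a nonscalar $X\in\End\,\rho$ with
\[
\rho(a)X\rho(a)^{-1}=\lam(a)X\qquad(a\in A),
\]
where $\lam$ is one of the linear characters of $A$ in $\End\,\Sigma$. The kernel of $X$ is $A$-invariant, so $X$ is invertible. Taking determinants gives $\lam^{\dim\rho}=1$. Thus $\lam$ is trivial on $H$, and $X$ commutes with $\rho(H)$. This contradicts Schur's lemma.

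On restriction to $H$, each summand counted in \eqref{linked} therefore increases the sum in \eqref{frob} by at least $1/\dim\rho\ge\dim\rho/R^4$. This gives (ii).\done

\nid{\bf Proof of Proposition A.1.} Start with an irreducible summand of $\mathbb C^d$ having $\kappa\ge\eps$, and apply Lemma A.2. Whenever (ii) occurs, pass to $H$ and to an irreducible $H$-summand with largest $\kappa$, and repeat with the same $R$. Since $\kappa\le1$, (ii) can occur at most $2R^6$ times. We arrive at a subgroup $H$ of bounded index whose commutators act as scalars on a nonzero $H$-submodule $V_0\subset\mathbb C^d$.

The intersection $N$ of the conjugates of $H$ also has bounded index. The group $[[N,N],N]$ is normal in $G$ and fixes $V_0$ pointwise. Its fixed space in $\R^d$ is therefore nonzero and $G$-invariant, so it is all of $\R^d$. Hence $N$ has class at most two.\done

\bigskip
\centerline{\bf References}
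\vskip8pt

\nid [A] Aden-Ali, I. (2025). On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580.

\nid [BM] Bartl, D. and Mendelson, S. (2026). On the structure of marginals in high dimensions. arXiv:2603.17291.

\nid [CN] Cherapanamjeri, Y. and Nelson, J. (2022). Uniform approximations for randomized Hadamard transforms with applications. {\it Proc. 54th ACM Symp. Theory of Computing.}

\nid [DF] Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. {\it Ann. Statist.} {\bf 12} 793-815.

\nid [ES] Eberhard, S. and Shumyatsky, P. (2021). Probabilistically nilpotent groups of class two. arXiv:2108.02021.

\nid [FLM] Figiel, T., Lindenstrauss, J., and Milman, V. D. (1977). The dimension of almost spherical sections of convex bodies. {\it Acta Math.} {\bf 139} 53-94.

\nid [GF] Gilles, T. and F\"uhr, H. (2025). Sparse recovery from group orbits. arXiv:2507.19274.

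\nid [G] Green, B. (2020). On the width of transitive sets: bounds on matrix coefficients of finite groups. {\it Duke Math. J.} {\bf 169} 551-578.

\nid [H] Hoeffding, W. (1951). A combinatorial central limit theorem. {\it Ann. Math. Statist.} {\bf 22} 558-566.

\nid [I] Isaacs, I. M. (1976). {\it Character Theory of Finite Groups.} Academic Press, New York.

\nid [L] Lata{\l}a, R. (2006). Estimates of moments and tails of Gaussian chaoses. {\it Ann. Prob.} {\bf 34} 2315-2331.

\nid [LS] Liebeck, M. W. and Shalev, A. (2005). Fuchsian groups, finite simple groups and representation varieties. {\it Invent. Math.} {\bf 159} 317-367.

\nid [N] Neumann, P. M. (1989). Two combinatorial problems in group theory. {\it Bull. London Math. Soc.} {\bf 21} 456-458.

\nid [P1] Perlman, M. D. (2019). How uniform is the uniform distribution on permutations? arXiv:1901.03386.

\nid [P2] Perlman, M. D. (2020). Are random permutations spherically uniform? {\it Electronic J. Prob.} {\bf 25}, no. 9, 1-26.

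\nid [Pi] Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. {\it Lecture Notes in Math.} {\bf 1206} 167-241.

\nid [R] Royer, A. (1977). Wigner function as the expectation value of a parity operator. {\it Phys. Rev. A} {\bf 15} 449-450.

\nid [S] Sudakov, V. N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. {\it Dokl. Akad. Nauk SSSR} {\bf 243} 1402-1405.

\nid [T] Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. {\it Geom. Funct. Anal.} {\bf 6} 587-600.

\end{document}
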